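\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf On the concentration of infinitely divisible distributions within one standard deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $P_{\I}$ be the infimum of $P\{|X-E[X]|\le\sqrt{\Var(X)}\}$ over the infinitely divisible random variables of finite variance, and let $P_{\I_0}$ be the infimum of $P\{|X-E[X]|<\sqrt{\Var(X)}\}$ over those of finite positive variance. Zhang, Hu and Sun showed that $P_{\I}\ge P_{\I_0}>0$ and that the second infimum is attained. Firstly, we give a shorter proof of this theorem, in which positivity is read off from a single value of the characteristic function. Secondly, by an independent and longer argument that takes no limit of distributions, we show that $P_{\I_0}=e^{-1}$. Thus the Poisson distribution with mean one is a minimizer.
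\end{abstract}

\section{Introduction}

A real random variable is called infinitely divisible if, for each $n$, it has the law of a sum of $n$ independent and identically distributed terms. When the variance is finite, these laws are described by Kolmogorov's formula (cf. \cite[Section 28]{B}). It says that $X$ is infinitely divisible with mean zero and finite variance if and only if
\begin{equation}\label{K}
E[e^{itX}]=e^{\psi_K(t)},\qquad \psi_K(t):=\int_{\mathbb R}\frac{e^{ity}-1-ity}{y^2}\,K(dy),
\end{equation}
for some finite measure $K$, the integrand being $-t^2/2$ at $y=0$. Every finite measure $K$ occurs in this way, and $\Var(X)=K(\mathbb R)$.

Chebyshev's inequality says nothing about the mass within one standard deviation of the mean. Sun, Hu and Sun \cite{S1,S2} compared this mass with its Gaussian value for a number of infinitely divisible families, and Zhang, Hu and Sun \cite{ZHS} then considered the whole class. Write $\I$ for the infinitely divisible random variables of finite variance and $\I_0$ for the nonconstant ones among them, and put
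$$
P_{\I}:=\inf_{X\in\I}P\left\{|X-E[X]|\le\sqrt{\Var(X)}\right\},
$$
$$
P_{\I_0}:=\inf_{X\in\I_0}P\left\{|X-E[X]|<\sqrt{\Var(X)}\right\}.
$$
The main result of \cite{ZHS}, Theorem 2.1 there, states that $P_{\I}\ge P_{\I_0}>0$ and that $P_{\I_0}$ is attained. Its proof, the only earlier one that we know, is by contradiction and yields no numerical lower bound. A limit of a minimizing sequence is obtained from tightness and Skorohod's representation. Its moments are controlled by uniform integrability and Fatou's lemma, and its infinite divisibility comes from a closure theorem. If $P_{\I_0}$ were zero, this limit would be a random sign, which is not infinitely divisible.

In Section 2, we give a shorter proof of the full statement (see Theorem \ref{thm1}). Positivity follows directly, with an explicit constant, from one inequality for $\cos(\pi x/2)$. Estimating concentration through characteristic functions is a classical method (cf. \cite{E}). For attainment we keep the compactness idea of \cite{ZHS}, but apply it to $K$. The mean, the variance and the infinite divisibility of the limit then need no argument.

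In Section 3, we prove that $P_{\I_0}=e^{-1}$ (see Theorem \ref{thm2}). This argument is longer, but it identifies a minimizer and is independent of Section 2. The values of $P_{\I_0}$ and $P_{\I}$ were asked for in \cite{ZHS}. We determine the first of them only.

Below, $E[\xi;A]$ stands for $E[\xi\mathbf 1_A]$, and $N_\lambda$ has the Poisson law with mean $\lambda$.

\section{$P_{\I}\ge P_{\I_0}>0$}

\begin{thm}\label{thm1}
We have
$$
P_{\I}\ge P_{\I_0}\ge \tfrac12\,e^{-\pi^2/8}\cos(\pi^2/8)>0,
$$
and the infimum $P_{\I_0}$ is attained by some $Y\in\I_0$.
\end{thm}

\noindent Proof.\ \ A constant contributes the value $1$ to the first infimum, so $P_{\I}\ge P_{\I_0}$. Let $\mathcal K$ be the set of measures on $\mathbb R$ of mass at most $1$, and for $K\in\mathcal K$ let $X_K$ have the law (\ref{K}). Every standardized member of $\I_0$ has such a law.

\medskip
\noindent {\it Step 1: Positivity.} Since $\cos(\pi x/2)\le0$ for $1\le|x|\le3$, we have
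$$
\cos(\pi x/2)\le x^2-1+2\cdot\mathbf 1_{\{|x|<1\}},\qquad x\in\mathbb R.
$$
Also $|e^{iu}-1-iu|\le u^2/2$ for real $u$, so $|\psi_K(\pi/2)|\le\pi^2/8<\pi/2$. Taking expectations, we get
$$
2P\{|X_K|<1\}\ge\operatorname{Re}e^{\psi_K(\pi/2)}\ge e^{-\pi^2/8}\cos(\pi^2/8)>0.
$$

\noindent {\it Step 2: Attainment.} The integrand in (\ref{K}) is continuous in $y$ and vanishes at infinity. Hence each $\psi_K(t)$, and with it the law of $X_K$, depends continuously on $K$ in the vaguely compact set $\mathcal K$. As $(-1,1)$ is open, $P\{|X_K|<1\}$ is lower semicontinuous and takes its minimum at some $Y=X_K$. Then
$$
P\left\{|Y|<\sqrt{\Var(Y)}\right\}\le P\{|Y|<1\}\le P_{\I_0}<1.
$$
In particular $Y$ is not a.s. zero. So $Y\in\I_0$, and $Y$ attains $P_{\I_0}$.\hfill$\Box$

\medskip
We remark that Step 1 can do without Kolmogorov's formula. If $X$ is standardized and is a sum of $n$ i.i.d. terms, then each term has mean $0$ and variance $1/n$. Hence $E[e^{i\pi X/2}]=(1+z_n/n)^n$ with $|z_n|\le\pi^2/8$, and $(1+z/n)^n\to e^z$ uniformly on this disc.

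\section{$P_{\I_0}=e^{-1}$}

\begin{thm}\label{thm2}
Every infinitely divisible $X$ with $0<\Var(X)<\infty$ satisfies
$$
P\left\{|X-E[X]|<\sqrt{\Var(X)}\right\}\ge e^{-1},
$$
and equality holds for $X=N_1$. Consequently, $P_{\I}\ge P_{\I_0}=e^{-1}$.
\end{thm}

The equality is just $P\{N_1=1\}=e^{-1}$. For the inequality we assume that $E[X]=0$ and $\Var(X)=1$, so that $K$ in (\ref{K}) is a probability measure. Let $J$ have law $K$ and let $U$ be uniform on $(0,1)$, with $X,J,U$ independent. Define $W:=UJ$.

\subsection{Integration by parts}

The following lemma is known. It says that $X+W$ has the zero bias distribution of $X$ in the sense of Goldstein and Reinert \cite{GR}. See Arras and Houdr\'e \cite[Proposition 3.1 and Remark 3.1]{AH}, and also \cite{GK} for the link between zero biasing and Kolmogorov's measure. We include a proof.

\begin{lem}
The sum $X+W$ has a density, and for every Lipschitz function $f$,
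\begin{equation}\label{S}
E[Xf(X)]=E[f'(X+W)].
\end{equation}
\end{lem}

\noindent Proof.\ \ Put $\rho(s):=E[X;X>s]=E[-X;X\le s]\ge0$. By $E[X]=0$ and Fubini's theorem,
$$
E[Xf(X)]=E\left[X\int_0^Xf'(s)\,ds\right]=\int_{\mathbb R}f'(s)\rho(s)\,ds.
$$
The choice $f(x)=x$ shows that $\rho$ is a probability density. The choice $f(x)=e^{itx}$, $t\ne0$, shows that its characteristic function is
$$
-\frac1t\,\frac{d}{dt}e^{\psi_K(t)}=e^{\psi_K(t)}\int_{\mathbb R}\frac{e^{ity}-1}{ity}\,K(dy)=E[e^{itX}]\,E[e^{itW}].
$$
Thus $\rho$ is the density of $X+W$.\hfill$\Box$

\medskip
Given $J$, the variable $W$ is uniform between $0$ and $J$. So, apart from a possible atom at $0$, it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. We use two consequences.
\begin{itemize}
\item[(a)] If an interval $A$ lies in $[0,\infty)$ or in $(-\infty,0]$, then $P\{W\in A\}$ does not increase when $A$ is translated away from $0$.
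\item[(b)] For $L>0$, the function
$$
s\mapsto P\{0\le s+W\le L\}=P\{-s\le W<0\}+P\{0\le W\le L-s\}
$$
is continuous and concave on $[0,L]$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm2}}

Define
$$
p:=P\{|X|<1\},\qquad q_\pm:=P\{\pm X\ge1\},\qquad a_\pm:=E[|X|;\pm X\ge1],
$$
$$
c:=P\{|W|\le1\},\qquad c_\pm:=P\{0\le\pm W\le1\}.
$$
Then $q_\pm\le a_\pm$ and $c_++c_-\ge c>0$. Passing from $X$ to $-X$ replaces $W$ by $-W$ and exchanges the subscripts. We apply (\ref{S}) to three functions.

\medskip
\noindent {\it Step 1:} We show that
\begin{equation}\label{one}
\max\{a_+,a_-\}\le p.
\end{equation}
Let
$$
g(s):=\min\{\max\{s,0\},1\},\quad G(s):=\int_0^sg(u)\,du,\quad w(s):=P\{0\le s+W\le1\}.
$$
By (a), $w-G$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[1,\infty)$. By (b), it is continuous on $[0,1]$. So it takes its maximum over $\mathbb R$ at some $\tau\in[0,1]$. Since $G$ is convex,
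\begin{equation}\label{max}
w(\tau+x)\le w(\tau)+G(\tau+x)-G(\tau)\le w(\tau)+xg(\tau+x),\qquad x\in\mathbb R.
\end{equation}
Further, $w(0)=c_+$, and $w(s)\ge sw(1)=sc_-$ on $[0,1]$ by (b). Comparing $\tau$ with the points $0$ and $c_-$, we find that $w(\tau)\ge\max\{c_+,c_-^2/2\}>0$.

For $f(x)=g(\tau+x)$, identity (\ref{S}) reads
$$
a_++E[Xg(\tau+X);|X|<1]=P\{0<\tau+X+W<1\}.
$$
By (\ref{max}) and (a), the event on the right has, given $X=x$, probability at most
$$
\begin{cases}
w(\tau)+xg(\tau+x),&|x|<1,\\
P\{1-\tau<W<2-\tau\},&x\le-1,\\
P\{-1-\tau<W<-\tau\},&x\ge1.
\end{cases}
$$
The last two numbers add up to at most $1-w(\tau)$, because $w(\tau)=P\{-\tau\le W\le1-\tau\}$. The terms containing $g$ cancel, and with $q:=\max\{q_+,q_-\}$ we obtain
$$
a_+\le w(\tau)p+(1-w(\tau))q.
$$
By symmetry, $a_-$ satisfies the same bound with some weight in $(0,1]$ in place of $w(\tau)$. One of $a_+,a_-$ is at least $q$, so its bound forces $q\le p$. The two bounds now give (\ref{one}). Note that this already yields $p\ge1/3$.

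\medskip
\noindent {\it Step 2:} We show that
\begin{equation}\label{two}
\min\{a_+,a_-\}\le\frac{1+c}{2}\,p.
\end{equation}
By (b), the function $x\mapsto P\{|x+W|\le1\}$ is concave on $[-1,1]$, so on this interval it lies below a line $c+bx$. It is nonnegative at $\pm1$, whence $|b|\le1$. Apply (\ref{S}) to $f(x)=\min\{\max\{x,-1\},1\}$. Using $E[X;|X|<1]=a_--a_+$ and $q\le p$, we get
\begin{align*}
a_++a_-&\le P\{|X+W|<1\}\\
&\le cp+b(a_--a_+)+q_+P\{W<0\}+q_-P\{W>0\}\\
&\le(1+c)p+|a_+-a_-|,
\end{align*}
which is (\ref{two}).

\medskip
\noindent {\it Step 3:} With $\eta:=3-e\in(0,\frac13)$, we show that
\begin{equation}\label{three}
q_\pm\le(1-\eta c_\pm)a_\pm.
\end{equation}
By symmetry it suffices to treat the plus sign. The function
$$
h(x):=\int_0^1u^{x-1}\left(ue^{1-u}\right)^{c_+}du,\qquad x\ge1,
$$
is decreasing, convex and Lipschitz. Integrating the derivative of $u^{x+c_+}e^{c_+(1-u)}$ over $0\le u\le1$ gives
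\begin{equation}\label{h}
xh(x)+c_+\big(h(x)-h(x+1)\big)=1.
\end{equation}
Let $f(x):=h(1)-h(\max\{x,1\})$, and let $f'\ge0$ be its right derivative. For $x\ge1$ and $y\in\mathbb R$,
$$
E[f'(x+Uy)]\ge P\{0\le Uy\le1\}\,\big(f(x+1)-f(x)\big).
$$
Indeed, for $y<0$ the right side is zero. For $0\le y\le1$ the inequality follows from the concavity of $f$ on $[1,\infty)$. For $y>1$ it says that $f(x+y)\ge f(x+1)$.

Integrating against $K(dy)$ and using (\ref{h}), we get $E[f'(x+W)]\ge1-xh(x)$ for $x\ge1$. Hence, by (\ref{S}) and $f'\ge0$,
$$
h(1)a_+-E[Xh(X);X\ge1]=E[Xf(X)]\ge q_+-E[Xh(X);X\ge1],
$$
that is, $q_+\le h(1)a_+$. This proves (\ref{three}), since Bernoulli's inequality gives
$$
h(1)\le1-c_++c_+\int_0^1ue^{1-u}du=1-\eta c_+.
$$

\noindent {\it Step 4:} We add the two inequalities (\ref{three}). Both coefficients $1-\eta c_\pm$ are at least $1-\eta>2\eta$, and their sum is at most $2-\eta c$. By (\ref{one}), both $a_+$ and $a_-$ are at most $p$. By (\ref{two}), one of them falls short of $p$ by at least $(1-c)p/2$. Therefore,
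$$
1-p=q_++q_-\le(2-\eta c)p-2\eta\cdot\frac{1-c}{2}\,p=(e-1)p,
$$
and so $p\ge e^{-1}$.\hfill$\Box$

\medskip
Equation (\ref{h}) is a shifted form of Chen's Stein equation for the Poisson law \cite{C}, and Step 3 amounts to a comparison with jumps of size one. A comparison of this kind, also by integration by parts, is made for a different purpose by Ling \cite[Section 4.4]{L}.

Theorem \ref{thm2} contains the identity $\inf_{\lambda>0}P\{|N_\lambda-\lambda|<\sqrt\lambda\}=e^{-1}$, which was obtained in \cite[Theorem 4.2]{ZHS} by a case analysis, the Berry--Esseen theorem and a computer calculation. Together with the upper bound in \cite[Theorem 4.3]{ZHS}, it also gives
$$
e^{-1}\le P_{\I}\le e^{-1}\sum_{k=0}^\infty\frac1{4^k(k!)^2}\approx0.46576.
$$

\end{document}
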